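# The Strength of Relaxed Nonserial Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonserial decision diagrams (DDs) arrange their layers along a tree rather than a path, and it has been suggested that they yield better relaxations than serial DDs. This paper determines their worst-case advantage for packing problems in $n$ variables. A nonserial relaxation of width $W$ can be replaced by a serial one of width $W(2W)^{t-1}$ whose bounds are at most $\lceil \log(n+1)/t\rceil$ times as large. The main result is that this tradeoff is optimal up to a constant factor when one DD must serve all objectives. There are set packing instances with an exact nonserial DD of polynomial width $W$ for which every serial relaxation of width $W^t$, however ordered or built, overestimates some objective by a factor $\Omega(\log n/t)$. At polylogarithmic $W$, a factor $\Omega(\log n/(t\log\log n))$ persists for a single objective known in advance, if the serial DD is built by node merger or splitting with the standard set packing states. For general 0–1 programs of induced width $k\ge C\log n$, serial relaxations can require width $n^{\Omega(k)}$ merely to keep every solution within Hamming distance less than $n/300$ of the feasible set.

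**Keywords:** nonserial decision diagrams, relaxed decision diagrams, set packing, induced width, lower bounds

## 1 Introduction

Most applications of decision diagrams to optimization rely on relaxed DDs, which represent a superset of the feasible set within a prescribed width [2, 3]. A relaxed DD supplies optimization bounds, supports propagation, and can be embedded in a larger model as a network flow. In each role its usefulness depends on how closely it fits the feasible set.

Nonserial DDs were proposed in [4] and developed in [1]. They are closely related to AND/OR decision diagrams [5]. The study [1] extends node merger and node splitting to them, and it reports large savings for exact DDs on set packing and 0–1 programming instances. It closes by suggesting that relaxed nonserial DDs may also be of higher quality than serial ones, and that nonserial DDs should be the default. It leaves open how large this advantage can be.

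For exact DDs the comparison is well understood. Tree-structured diagrams can be serialized at quasipolynomial cost [6, 7]. A problem of induced width $k$ has a serial DD of size $n^{O(k)}$ [8], and Razgon showed that $n^{\Omega(k)}$ can be necessary [9, 10]. Yet such a lower bound says only that a smaller serial relaxation admits some infeasible solution. For set packing this certifies a gap of 2, and it does not exclude that all admitted solutions are nearly feasible. The known lower bounds for approximation by general pure dynamic programs [11] apply to both kinds of DD and so do not separate them.

The present paper compares the two kinds of relaxation directly. Its contributions are as follows.

- For packing problems, a conversion of any nonserial relaxation of width $W$ to a serial one of width $W(2W)^{t-1}$, losing a factor of at most $\lceil\log(n+1)/t\rceil$ on every objective (Section 3).

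- A matching lower bound for set packing, with $W$ anywhere from $2^{\Theta((\log\log n)^3)}$ to $n^{\Theta(1)}$. Every serial relaxation of width $W^t$ contains a solution that covers some element $\Omega(\log n/t)$ times. No assumption is made about the ordering or the method of compilation (Sections 4 and 5).

- A lower bound that is weaker by a factor $\log\log n$ but holds for one fixed objective. It applies to node merger and splitting with the set packing states of [1], on instances where $W$ and the induced width are polylogarithmic (Section 6).

- A proof that, for general 0–1 programs with induced width $k\ge C\log n$, the lower bound $n^{\Omega(k)}$ survives even when solutions may be wrong in a small constant fraction of the variables (Section 7).

The conversion uses the familiar device of cutting a tree into logarithmically many simple classes, as is done for independent set approximation in [12]. The lower bounds are the new part. They draw on cut-and-paste and information arguments from communication complexity [13], and on the telescoping of conditional entropies used in correlation rounding [14].

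## 2 Basic Definitions

A small example illustrates the concepts. Consider the set packing problem on the sets

$$E_1=\{A,B,C,D\},\quad E_2=\{A,B\},\quad E_3=\{C,D\},\quad E_4,\dots,E_7=\{A\},\{B\},\{C\},\{D\},$$

where $x_i=1$ selects $E_i$. Inclusion arranges the variables in a binary tree, and two sets meet only if one is an ancestor of the other. To decide whether $E_i$ can be selected, it suffices to know whether an ancestor was selected. A nonserial DD therefore needs only two nodes per layer.

In general, the *primal graph* joins variables that share a constraint. Given a variable ordering and a connected primal graph, the *dependency tree* of [1] is the rooted tree in which the subtree at $x_i$ is the component of $x_i$ among $x_i$ and the later variables. The *induced width* is the largest number of earlier variables adjacent to such a subtree.

A *nonserial DD* has a layer of nodes for each variable, a single node in the root layer, and a terminal below each leaf layer. For each value in $\{0,1\}$, a node has either no arcs with that value or exactly one into each child layer. The DD represents $x$ if following the values of $x$ from the root never encounters a missing arc. This condition is checked separately on each root-to-leaf path of the tree. We write $F(D)$ for the set that $D$ represents.

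The *width* of a DD is the size of its largest layer. A DD is *serial* if its layers form a path, in any variable order. A problem of induced width $k$ has an exact nonserial DD of width at most $2^k$, whose nodes record the earlier variables adjacent to each subtree.

A DD $D$ is a *relaxation* of the feasible set $F$ if $F(D)\supseteq F$. Exact DDs are included. The bound of $D$ for an objective $c$ is $B(D,c)=\max\{c^\top x: x\in F(D)\}$. A *packing problem* is one whose feasible set is nonempty and closed under changing ones to zeros.

For set packing, the state of a node in [1] is the set of elements used by the sets selected above it, and states are merged by intersection. The *trace* of a state at $x_i$ is its intersection with the union of the sets in the subtree at $x_i$. Merging states that have the same trace preserves exactness. The number of possible traces therefore bounds the width of an exact nonserial DD.

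Logarithms are to base 2. We write $H$ for entropy and $I$ for mutual information, and we use two standard facts. If $X_1,\dots,X_N$ are independent given $Y$, then

$$\sum_i I(X_i;Z\mid Y)\le I(X_1,\dots,X_N;Z\mid Y). \tag{1}$$

If $X$ takes values in a finite set $\Omega$ and $S\subseteq\Omega$ has density at most $2^{-\gamma}$, then

$$\Pr[X\in S]\le \frac{\log|\Omega|-H(X)+1}{\gamma}. \tag{2}$$

## 3 Serializing a Nonserial DD

In the example, suppose we cut the tree into the pieces $\{x_1\}$, $\{x_2,x_4,x_5\}$ and $\{x_3,x_6,x_7\}$, and enforce feasibility only within each piece. The last two pieces do not interact. Every relaxed solution is then a sum of two feasible ones, and the bound is off by a factor of at most 2. The same idea works in general.

**Theorem 1** *Let $D$ be a nonserial relaxation of width $W$ for a packing problem in $n$ variables, and let $t\ge1$ be an integer. There is a serial relaxation $D'$ of width at most $W(2W)^{t-1}$ such that, for every $c$,*

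$$B(D',c)\le\left\lceil \frac{\log(n+1)}{t}\right\rceil B(D,c).$$

*Proof* Let $\sigma(i)$ be the Strahler number of vertex $i$ in the dependency tree. It is 1 at a leaf. Elsewhere it is the largest value at a child, plus 1 if that value occurs at two or more children. The subtree at $i$ has at least $2^{\sigma(i)}-1$ vertices, so $\sigma(i)\le\log(n+1)$.

Let class $j$ consist of the vertices with $(j-1)t<\sigma(i)\le jt$, and call its connected components *pieces*. Since $\sigma$ is monotone along root-to-leaf paths, such a path meets at most one piece of each class.

Let $x^P$ denote $x$ with all coordinates outside $P$ set to zero, and define

$$F'=\{x: x^P\in F(D)\text{ for every piece }P\}.$$

The packing property gives $F\subseteq F'$. Suppose $x\in F'$ and $C$ is a class. On each root-to-leaf path, $x^C$ agrees with $0$ or with some $x^P$, so $x^C\in F(D)$. Thus $x$ is a sum of $\lceil\log(n+1)/t\rceil$ members of $F(D)$, which gives the inequality.

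It remains to represent $F'$ serially. Read the pieces one after another. Within a piece $P$, use depth-first order, and visit last any child whose Strahler number equals its parent's.

When $x_i$ is read, store the node of $D$ in layer $i$ reached by $x^P$. Also store the node and value of each proper ancestor in $P$ that still has an unvisited child in $P$. The path to $i$ leaves such an ancestor through a child of smaller Strahler number, so there are at most $t-1$ of these ancestors.

Allow a value of $x_i$ if $D$ has the corresponding arcs and accepts all zeros in the subtree of each child outside $P$. The stored data and $x_i$ determine the stored data for the next variable, and there are at most $W(2W)^{t-1}$ possibilities. ∎

## 4 A Hard Set Packing Problem

The example of Section 2 is easy for a serial DD, which need only remember the level of the selected ancestor. A hard instance must introduce much new information at every level, while passing little of it to any one distant descendant. We arrange this by hashing.

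Let $\mathbb F$ be a field of order $q$. A *key* $h\in\mathbb F^\nu$ *marks* the pair $(\alpha,\beta)\in\mathbb F^\nu\times\mathbb F$ if $\langle h,\alpha\rangle=\beta$. Each key marks a uniformly random pair with probability $1/q$, and these events are pairwise independent for distinct keys.

Let $d$ be large and $\log^3 d\le b\le d$. Set $s=\lceil\log 8d\rceil$, $q=2^s$ and $L=4s$. Let $\Delta=2^J$ be the largest power of two not exceeding $b/s$. We use three kinds of binary strings, where $0\le\ell<d$:

- a *vertex* of level $\ell$ has length $\ell$;
- a *site* of level $\ell$ has length $\ell+J$;
- a *leaf* has length $d-1+J+L$.

A string lies *below* each of its prefixes. A key assignment $h$ gives every site $w$ a key $h_w\in\mathbb F^3$. Site $w$ *marks* a leaf $z$ below it if $h_w$ marks the pair $(\alpha,\beta)$ encoded by the $L$ bits of $z$ that follow $w$.

The elements of the instance are the leaves, together with one element $e_v$ for each vertex $v$. For $v$ of level $\ell$, define

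$$E_v(h)=\{e_v\}\cup\{z\text{ below }v:\ z\text{ is marked at level }\ell\text{ and at no smaller level}\}.$$

The *block* of $v$ consists of the distinct sets $E_v(h)$, together with the set $E_v^*$ containing $e_v$ and all leaves below $v$. The instance consists of all blocks. For any fixed $h$ the sets $E_v(h)$ are pairwise disjoint, so they form a feasible solution.

**Lemma 1** *There is an absolute constant $C$ such that, with $W=2^{Cb}$, every block has at most $W$ sets and the instance has an exact nonserial DD of width at most $W$. The instance has $n=2^{\Theta(d)}$ sets and $2^{O(d)}$ elements.*

*Proof* Order the blocks by level, with $E_v^*$ last in its block. Each block is a clique, $E_v^*$ meets the corresponding sets of its children, and blocks of incomparable vertices do not interact. The dependency tree is therefore the binary tree of vertices, with each vertex replaced by a path.

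The trace at a variable in the block of $v$ is determined by which leaves below $v$ are used and whether $e_v$ is used. Consider the set selected, if any, at the ancestor $j\ge0$ levels above $v$.

A site of length at most $|v|-L$ marks all or none of the leaves below $v$. If $j\ge J+L$, the selected set therefore contains all or none of these leaves. If $j<J+L$, it contains all, none, or a subset determined by the keys of the sites comparable with $v$ whose lengths lie in $(|v|-L,\ |v|-j+J]$. There are at most $L+2^{J-j+1}$ such sites.

Summing over $j$ bounds the logarithm of the number of traces by

$$O\big(s\,(L(J+L)+\Delta)\big)=O(s^3+\Delta s)=O(b).$$

The term $j=0$ bounds the size of a block. Since there are $2^d-1$ blocks and $b\le d$, the remaining claims follow. ∎

## 5 A Lower Bound for All Serial Relaxations

For a leaf $z$, let $c^z$ be the objective that counts the selected sets containing $z$. Its optimal value is 1.

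**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $d$ be large, $\log^3d\le b\le d$ and $t\ge1$. If $D'$ is any serial relaxation of width at most $W^t$ for the instance of Section 4, then*

$$B(D',c^z)\ge \frac{c_0\log n}{t}$$

*for at least half of the leaves $z$.*

The proof starts with the path of a random feasible solution that leaves $z$ uncovered. We find many disjoint stretches of this path, each of which can be rerouted through a set containing $z$. Only the path structure of a DD is needed, so we prove a more general statement.

**Proposition 1** *Consider an acyclic network with a source and a sink, in which some arcs are labeled with one set each. Suppose that for every $h$, some source–sink path $P_h$ carries all the labels $E_v(h)$. Suppose also that at most $2^m$ arcs carry labels from any one block, where $m\ge1$. Then, for at least half of the leaves $z$, some source–sink path carries at least*

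$$\frac1{66}\min\left\{d,\ \frac{d\Delta s}{64m}\right\}$$

*distinct sets containing $z$.*

Theorem 2 follows by labeling each 1-arc of $D'$ with the set it selects. We may take $m=(t+1)Cb$, while $\Delta s\ge b/2$ and $d=\Theta(\log n)$.

*Proof of Proposition 1* Put

$$K=\min\{d-1,\ \lfloor d\Delta s/(64m)\rfloor\}.$$

It suffices to find $(K+1)/66$ sets. For each $h$ and $v$, fix an arc $a(v)$ of $P_h$ labeled $E_v(h)$.

**Step 1: Probes.** Choose $h$ and a leaf $z$ independently and uniformly. Let $v_\ell$ and $w_\ell$ be the vertex and site of level $\ell$ above $z$.

A *probe* of level $\ell$ is a vertex chosen as follows. Pick a uniform leaf below $v_\ell$ and a uniform level in $\{0,\dots,d-1\}$, and take the vertex of that level above that leaf. Draw $K$ probes $g_{\ell1},\dots,g_{\ell K}$ for each $\ell$, independently given $z$. Also let $g^*=v_\lambda$ for an independent uniform level $\lambda$.

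These choices are independent of $h$ and have two properties.

(a) Given $v_\ell$ and the probes of levels at most $\ell$, the leaf $z$ is uniform below $v_\ell$.

(b) Given $v_\ell$ and the probes of levels less than $\ell$, the vertices $g^*,g_{\ell1},\dots,g_{\ell K}$ are independent and identically distributed.

Let $A_\ell=(a(g_{\ell1}),\dots,a(g_{\ell K}))$ be the *answers* to the probes of level $\ell$. Let $G_\ell$ be the collection of all keys of level $\ell$, and $G_\ell[v]$ the collection of those at sites below $v$. Every entropy below is computed with $z$, $g^*$ and the probes fixed, and is then averaged over them.

**Step 2: The answers reveal little about a typical level.** For $i\le\ell$, define

$$\varphi(i,\ell)=I(G_\ell[v_i];A_{\le i}\mid G_{<\ell}),\qquad \psi(i,\ell)=I(G_\ell;A_i\mid A_{<i},G_{<\ell}).$$

We claim that

$$\sum_{\ell=0}^{d-1}\varphi(\ell,\ell)\le 2Km. \tag{3}$$

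The chain rule gives

$$\varphi(i,\ell)\le I(G_\ell[v_i];A_{<i}\mid G_{<\ell})+\psi(i,\ell).$$

The first term vanishes for $i=0$. For $i>0$, property (a) says that $v_i$ is a uniform child of $v_{i-1}$, independently of the earlier probes. The keys below the two children are independent, so (1) bounds the first term by $\varphi(i-1,\ell)/2$. Hence

$$\varphi(\ell,\ell)\le\sum_{j=0}^{\ell}2^{-j}\psi(\ell-j,\ell).$$

To prove (3), it therefore suffices to show that $\sum_i\psi(i,i+j)\le Km$ for each fixed $j$.

Let $Y_{ir}$ consist of $A_{<i}$, the first $r-1$ answers of level $i$, and $G_{<i+j}$. By the chain rule and then property (b),

$$\psi(i,i+j)=\sum_{r=1}^K I\big(G_{i+j};a(g_{ir})\mid Y_{ir}\big)=\sum_{r=1}^K I\big(G_{i+j};a(g^*)\mid Y_{ir}\big).$$

Now $Y_{i+1,r}$ includes both $Y_{ir}$ and $G_{i+j}$. The term indexed by $(i,r)$ is therefore at most

$$H(a(g^*)\mid Y_{ir})-H(a(g^*)\mid Y_{i+1,r}),$$

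where the second entropy is replaced by zero for the last $i$. For each $r$, the sum over $i$ telescopes to at most $H(a(g^*))\le m$. This proves (3).

**Step 3: Most windows can be rerouted.** Cut $P_h$ at both endpoints of every arc in $A_{\le\ell}$. This produces at most $2Kd+1\le q^2$ subpaths. Let the *window* $U_\ell$ be the subpath containing $a(v_\ell)$, and let $\omega_\ell$ be its index along $P_h$. Because the network is acyclic, the order of the cut nodes is determined by the nodes themselves. Thus $(A_{\le\ell},\omega_\ell)$ determines the endpoints of $U_\ell$.

By (a), the site $w_\ell$ is uniform among the $\Delta$ sites of level $\ell$ below $v_\ell$. Applying (1) again,

$$I(h_{w_\ell};A_{\le\ell},\omega_\ell\mid G_{<\ell})\le\frac{\varphi(\ell,\ell)+2s}{\Delta}=:\iota_\ell .$$

Call $h'$ an *alternative* at level $\ell$ if it gives the same values of $G_{<\ell}$, $A_{\le\ell}$ and $\omega_\ell$ as $h$. Let $S_\ell$ be the set of keys that alternatives assign to $w_\ell$. Then $\mathbb E\log|S_\ell|\ge3s-\iota_\ell$, while $\log|S_\ell|\le3s$ always. Markov's inequality gives

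$$\Pr[\,|S_\ell|<q^2\,]\le\iota_\ell/s.$$

Call level $\ell$ *free* if $w_\ell$ marks $z$ under some alternative. The $L$ bits of $z$ after $w_\ell$ are uniform and independent of $S_\ell$. By pairwise independence and Chebyshev's inequality, no key of $S_\ell$ marks them with probability at most $q/|S_\ell|$. Using (3), the expected fraction of levels that are not free is at most

$$\frac{2Km}{d\Delta s}+\frac2\Delta+\frac1q\le\frac1{16}$$

for large $d$. With probability at least $7/8$, at least $d/2$ levels are therefore free.

**Step 4: Few windows overlap.** If $\ell<\ell'$, the cuts of level $\ell'$ refine those of level $\ell$. The two windows can therefore share an arc only if $a(v_{\ell'})$ lies in $U_\ell$.

Fix $h$ and $v_\ell$. Suppose that $g^*\ne v_\ell$ and $a(g^*)$ lies in $U_\ell$. Then, among $g^*,g_{\ell1},\dots,g_{\ell K}$, the vertex $g^*$ has the arc strictly nearest to $a(v_\ell)$ on its side. By (b), this has probability at most $2/(K+1)$.

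Since $g^*$ is uniform among $v_0,\dots,v_{d-1}$, the expected number of overlapping pairs of windows is at most $2d^2/(K+1)$. With probability at least $3/4$, there are at most $8d^2/(K+1)$ such pairs.

**Step 5: Splicing.** The leaf $z$ is marked under $h$ with probability at most $d/q\le1/8$. Hence, with probability at least $1/2$, it is unmarked and the conclusions of Steps 3 and 4 both hold. At least half of the leaves occur in such an outcome. Fix one such outcome.

By Turán's theorem, a graph with $N$ vertices and $M$ edges has an independent set of size at least $N^2/(2M+N)$. Applied to the overlap graph on the free levels, this yields at least

$$\frac{d^2/4}{16d^2/(K+1)+d/2}\ge\frac{K+1}{66}$$

free levels with arc-disjoint windows.

For each of these levels $\ell$, choose an alternative $h'$ under which $w_\ell$ marks $z$. It agrees with $h$ on all smaller levels, so $z\in E_{v_\ell}(h')$. The window of $P_{h'}$ carries this set and has the same endpoints as $U_\ell$. Replace $U_\ell$ by that window.

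Since the windows are arc-disjoint, all replacements can be made at once, and the result is a source–sink path. The inserted sets are distinct because they come from different blocks. ∎

Theorems 1 and 2 show that the worst-case loss at serial width $W^t$ is $\Theta(1+\log n/t)$, for $W$ in the stated range. Proposition 1 also shows that nondeterminism, or an ordering that varies from path to path, does not help. When $b=d$, any such network needs $n^{\Omega(\log n)}$ arcs to achieve a constant ratio.

## 6 Relaxation by Node Merger and Node Splitting

Theorem 2 concerns a DD that must serve many objectives, as in propagation or a flow formulation. A DD built for one objective might do better. Some restriction on its construction is then needed for a lower bound, since a DD of width 2 can enforce the single inequality $(c^z)^\top x\le1$.

Call a serial DD for set packing *state-based* if its nodes carry sets of elements as states, subject to the following conditions.

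- The root has state $\emptyset$.
- A node in layer $i$ with state $S$ has a 0-arc, and it has a 1-arc whenever $S\cap E_i=\emptyset$.
- The state at the head of the 0-arc is a subset of $S$, and the state at the head of the 1-arc is a subset of $S\cup E_i$.

Node merger and node splitting, with the states and merger operation of [1], produce DDs of this kind for any ordering and any heuristic.

**Theorem 3** *For every large $d$ and every $t$ with $1\le t\le d/64$, there is a weighted set packing instance with $n=2^{\Theta(d\log d)}$ sets that has the following properties, where $W=d^{11}$.*

*(i) The induced width is at most $W$, and node merger yields an exact nonserial DD of width at most $W$.*

*(ii) Every state-based serial DD of width at most $W^t$ gives a bound at least $d/(2048t)$ times the optimal value.*

The ratio in (ii) is $\Omega(\log n/(t\log\log n))$. The proof requires a lemma saying that no variable ordering can correlate much with the marks.

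**Lemma 2** *Let $h$ be uniform in $\mathbb F^\nu$, and let $Q=q^\nu$. Let $(y,T)$ be independent of $h$, where $y$ is a uniform pair $(\alpha,\beta)$ and $T$ is any real random variable. For any family of intervals $\Gamma_h$,*

$$\Big|\Pr[h\text{ marks }y,\ T\in\Gamma_h]-\tfrac1q\Pr[T\in\Gamma_h]\Big|\le\varepsilon:=5Q^{-1/4}.$$

*Proof* Let $M(h,y)=\mathbf 1[h\text{ marks }y]-1/q$. For any set $S$ of keys, pairwise independence gives

$$\mathbb E_y\Big(Q^{-1}\sum_{h\in S}M(h,y)\Big)^2\le \frac1Q.$$

Hence $|\mathbb E[M\,\mathbf 1_S(h)\,\mathbf 1_Z(T)]|\le Q^{-1/2}$ for any interval $Z$.

Let $N=\lceil Q^{1/4}\rceil$. The quantiles of $T$ divide the line into at most $2N-1$ cells, each a single point or an interval of probability at most $1/N$. Replacing each $\Gamma_h$ by the union of the cells it contains changes $\mathbb E[M\,\mathbf 1_{\Gamma_h}(T)]$ by at most $2/N$. Each cell then contributes at most $Q^{-1/2}$ in absolute value. The total is at most $5Q^{-1/4}$. ∎

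*Proof of Theorem 3* Let $q$ be a power of two in $[32t,64t)$, and choose $\nu$ so that $Q=q^\nu\in[d^8,d^9]$. Take a tree of depth $d$ in which the children of each internal vertex are indexed by the pairs $(\alpha,\beta)$.

Each internal vertex $v$ has a variable $(v,h)$ for every key $h$. Its weight is the reciprocal of the number of vertices on the level of $v$. It conflicts with the other variables at $v$, and with all variables in the subtrees of the children that $h$ marks.

Each internal $v$ also has one auxiliary variable of weight zero, which conflicts with all other variables at or below $v$. Create one element for every conflicting pair, belonging to just those two sets. The number of sets is $2^{\Theta(d\log d)}$.

**The nonserial DD and the optimum.** Order the vertices by level and list the variables vertex by vertex, with the auxiliary variable last. As in Lemma 1, the dependency tree is the given tree with its internal vertices replaced by paths. Its depth is at most $d(Q+1)$.

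Any two earlier variables that are adjacent to a given subtree conflict with each other, so at most one is selected. There are therefore at most $d(Q+1)+1\le W$ traces, which proves (i).

Selecting $(v,h)$ excludes a fraction $1/q$ of the child subtrees. The optimal value $f_j$ for $j$ levels thus satisfies

$$f_j\le\max\{f_{j-1},\ 1+(1-1/q)f_{j-1}\},$$

and so $f_d\le q$. To prove (ii), it suffices to find a path of weight $d/32$ in a given state-based DD. Let $\tau(u)$ be the position of variable $u$ in its ordering.

**A random path.** A *sample* consists of a uniform leaf $z$ with ancestors $v_0,v_1,\dots$, a uniform level $\lambda<d$, and a uniform key $h$. Its *time* is $\tau(v_\lambda,h)$.

Give each internal vertex $v$ its own $K=\lfloor d/q\rfloor$ independent *probes*, which are samples conditioned on $z$ lying below $v$. For a variable $u$ at $v$, let $a(u)$ be the largest time of a probe of $v$ that is less than $\tau(u)$. If there is none, let $a(u)=0$.

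*Propose* each nonauxiliary variable independently with probability $\pi=1/(8Q)$. A proposed variable $u$ *cancels* the conflicting variables strictly below its vertex whose positions lie in the open interval $(a(u),\tau(u))$. Walk down the DD, selecting a variable exactly when it is proposed, is not cancelled, and has a 1-arc available.

**What the DD remembers.** After $\tau$ steps, let $R_\tau$ be the set of variables $u$ already read for which the current state contains an element shared by $u$ and an unread variable. Every path to the current node selects all of $R_\tau$, so that node is reached with probability at most $\pi^{|R_\tau|}$. The entropy of the node is at most $t\log W$. With $\rho_\tau(u)=\Pr[u\in R_\tau]$, it follows that

$$\sum_u\rho_\tau(u)\le\frac{t\log W}{\log 8Q}\le\frac q{16}. \tag{4}$$

A variable that leaves $R_\tau$ never returns. Hence $\rho_\tau(u)$ is zero for $\tau<\tau(u)$, is nonincreasing afterward, and is at most $\pi$.

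Let $u^*=(v_\lambda,h^*)$ be the variable of an independent sample, and condition on its being proposed. Write $a=a(u^*)$. If $u^*$ is not selected, one of the following five events occurs.

1. *Another variable at $v_\lambda$ is proposed.* This has probability at most $1/8$.

2. *The variable $u^*$ is cancelled.* Given $v_\ell$, the sample $u^*$ is exchangeable with the probes of $v_\ell$. For each $h$, its time therefore lies in $(a(v_\ell,h),\tau(v_\ell,h))$ with probability at most $1/(K+1)$. Cancellation also requires that $(v_\ell,h)$ be proposed and that $h$ mark $v_{\ell+1}$. Apply Lemma 2 with the probes fixed, and sum over $\ell$. The probability is at most
$$\frac d8\Big(\frac1{q(K+1)}+\varepsilon\Big)\le\frac18+\frac{d\varepsilon}8 .$$

3. *A conflicting variable strictly above $v_\lambda$ is proposed and has position in $(a,\tau(u^*))$.* A fresh probe of $v_\lambda$ falls in this interval with probability at most $1/(K+1)$. For uniform $h$, it follows that
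$$\sum_{\ell<\lambda}\Pr[a<\tau(v_\ell,h)<\tau(u^*)]\le \frac d{K+1}.$$
Write the indicator of this event as $\mathbf 1[a<\tau(v_\ell,h)]-\mathbf 1[\tau(u^*)\le\tau(v_\ell,h)]$. Apply Lemma 2 to each term, given $\lambda$ and $v_\ell$. The probability is at most $1/8+d\varepsilon/4$.

4. *Event 1 fails, and $R_a$ contains a conflicting variable above $v_\lambda$.*

5. *Event 1 fails, and $R_a$ contains a conflicting variable below $v_\lambda$.*

The list is complete because $u^*$ cancels every conflicting variable below it whose position lies in $(a,\tau(u^*))$.

To bound the last two events, observe that when event 1 fails, the first $a$ steps of the walk are the same as if nothing at $v_\lambda$ had been proposed. The event that nothing is proposed at a given vertex has probability at least $7/8$. Given that event, the walk is independent of the probes of that vertex. Thus, given the sample $u^*$, the probes of $v_\lambda$, and the failure of event 1, each $u$ lies in $R_a$ with probability at most $\frac87\rho_a(u)$.

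For event 4, the function $\tau\mapsto\rho_\tau(u)/\pi$ is an average of indicator functions of intervals. Apply Lemma 2 with $T=a$ at each $v_\ell$, and then use (4):

$$\mathbb E\sum_{\ell}\ \sum_{h\text{ marks }v_{\ell+1}}\rho_a(v_\ell,h)\le\frac1q\cdot\frac q{16}+\frac{d\varepsilon}8 .$$

Event 4 therefore has probability at most $1/14+d\varepsilon/7$.

For event 5 we may assume $a>0$, since $R_0$ is empty. Consider the probe that defines $a$, breaking ties by index. Let $y$ be the child of $v_\lambda$ on the path to that probe's leaf. Either $h^*$ marks $y$, or the conflicting variable lies outside the subtree of $y$.

With the other probes fixed, a given probe defines $a$ exactly when its time lies in an interval that depends on $h^*$. Applying Lemma 2 to each probe bounds the first alternative by $1/q+K\varepsilon$.

For the second alternative, take a sample with time $T$ and leaf ancestors $v_0,v_1,\dots$. As $\ell$ varies, the sets of variables in the subtree of $v_\ell$ but outside that of $v_{\ell+1}$ are disjoint. By (4), their $\rho_T$-mass averages at most $q/(16d)$ over $\ell$. A probe of a uniform vertex of level $\ell$ has exactly the distribution of a sample. Summing over the $K$ probes of $v_\lambda$ bounds the second alternative by $\frac87Kq/(16d)\le1/14$.

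The five events have total probability at most

$$\frac38+\frac17+\frac1{32}+2d\varepsilon\le\frac34$$

for large $d$, since $\varepsilon\le5/d^2$. The expected weight of the path is therefore at least $dQ\cdot\pi/4=d/32$. The optimal value is at most $q<64t$, which proves (ii). ∎

## 7 General 0–1 Programming

Theorem 1 depends on the freedom to set variables to zero. Without it, even an error proportional to $n$ may save no more than a constant factor in the exponent of the exact width $n^{O(k)}$.

**Theorem 4** *There is an absolute constant $c_1>0$ such that, for every large $d$ and every $k$ with $768d\le k\le2^d$, there is a feasible 0–1 linear program with the following properties. It has $n=2^{\Theta(d)}$ variables, polynomially many constraints, and induced width at most $k$. Every serial relaxation of width at most $n^{c_1k}$ represents a point at Hamming distance at least $n/300$ from the feasible set.*

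For such a point $x$, the objective $c_i=2x_i-1$ has a serial bound that exceeds the optimal value by at least $n/300$. A nonserial DD of width $2^k$ is exact, and it has polynomial size when $k=768d$.

*Proof* Let $\Delta$ be the largest power of two not exceeding $k/384$, so that $\Delta\ge d$. Take a square grid of cells with side $2^{d-1}\Delta$. For $0\le\ell<d$, divide it into $4^\ell$ equal *squares* of level $\ell$. Divide each square into $\Delta$ horizontal *strips*, and also into $\Delta$ vertical strips. Give every strip a key consisting of 64 binary variables.

Each cell $z$ lies in $2d$ strips, whose keys form a vector $\kappa_z\in\mathbb F_2^{128d}$. For every $a\in\mathbb F_2^{128d}$, introduce a *cell variable* with the constraint

$$x_{z,a}=\langle a,\kappa_z\rangle\pmod 2 .$$

Write this constraint as one linear inequality for each forbidden assignment to $(x_{z,a},\kappa_z)$. Then $n=2^{\Theta(d)}$, there are polynomially many inequalities, and at least half of the variables are cell variables. Each key assignment $\kappa$ determines one feasible solution $x(\kappa)$, and this map is linear over $\mathbb F_2$.

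Order the keys by level, followed by the cell variables. The dependency subtree at a key of square $v$ stays within $v$. Its earlier neighbors are keys of strips that belong to $v$ or an ancestor of $v$, and that meet $v$. There are at most

$$\sum_{j<d}2\max\{\Delta2^{-j},1\}\le4\Delta+2d$$

such strips. A cell variable has $128d$ earlier neighbors. The induced width is therefore at most $384\Delta\le k$.

We show that width $2^{d\Delta}=n^{\Omega(k)}$ does not suffice for a serial relaxation.

**Step 1: Pasting two solutions rarely gives a nearly feasible point.** Fix a square $v$. Let $X_v$ be its cell variables and $G_v$ the keys of its own $2\Delta$ strips. Fix $A\subseteq X_v$ with density $\beta\in[\frac14,\frac34]$, and put $\eta=1/100$.

Call a key assignment $e$ *good* if the vector that equals $x(e)$ on $A$ and zero on $X_v\setminus A$ is within distance $\eta|X_v|$ of $x(f)|_{X_v}$ for some $f$. We claim that the values of $G_v$ in good assignments form a set of density at most $2^{-16\Delta}$.

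For $Z\subseteq X_v$ and a strip $Y$ of $v$, say that $Z$ *pins* $f$ on $Y$ if

$$\mathbb E_{z\in Y}\,\mathbb E_a\big[\mathbf 1_Z(z,a)(-1)^{\langle a,f_z\rangle}\big]\ge\eta .$$

Assignments with different keys on $Y$ give different vectors $f_z$ at every $z\in Y$. By Parseval's identity in each cell and Jensen's inequality, the assignments pinned on $Y$ take at most $\eta^{-2}$ different keys on $Y$. The list of these keys depends only on $Z$ and $Y$.

Suppose $x(f)$ has at most $\eta|X_v|$ ones in $Z$. In an unpinned strip, the density of $Z$ is less than $\eta$ plus twice the density of these ones. The unpinned horizontal strips therefore contain at most $3\eta|X_v|$ members of $Z$, and the same holds for the vertical strips.

If fractions $p_1$ and $p_2$ of the horizontal and vertical strips are pinned, it follows that $p_1p_2\ge|Z|/|X_v|-6\eta$. The overall fraction of pinned strips is thus at least $\sqrt{|Z|/|X_v|-6\eta}$.

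Now let $e$ be good, with witness $f$. Apply this estimate to $f$ with $Z=X_v\setminus A$, and to $f+e$ with $Z=A$. The two fractions sum to at least

$$\sqrt{0.94-\beta}+\sqrt{\beta-0.06}\ \ge\ \sqrt{0.69}+\sqrt{0.19}\ >\ \tfrac54 .$$

Hence at least $\Delta/2$ strips are pinned in both senses. On each of them, the key of $e$ lies in a fixed list of size at most $\eta^{-4}<2^{27}$. Allowing $2^{2\Delta}$ choices of these strips, the density of possible values of $G_v$ is at most $2^{2\Delta}2^{-37\Delta/2}\le2^{-16\Delta}$, as claimed.

**Step 2: Some level is nearly forgotten.** Fix a serial relaxation of width at most $2^{d\Delta}$, and let $\kappa$ be uniform. For a cell variable $\xi$, let $p_\xi$ be the node reached by $x(\kappa)$ just after $\xi$ is read. Let $O_v$ consist of all keys that belong neither to $v$ nor to its subsquares.

If $v_0\supset v_1\supset\cdots$ are the squares containing the cell of $\xi$, then $O_{v_{\ell+1}}$ includes $O_{v_\ell}$ and $G_{v_\ell}$. Telescoping gives

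$$\sum_\ell I(G_{v_\ell};p_\xi\mid O_{v_\ell})\le H(p_\xi)\le d\Delta .$$

There is therefore a level on which $I(G_v;p_\xi\mid O_v)$ averages at most $\Delta$, over uniform $v$ and $\xi\in X_v$.

For each square $v$ of this level, at least half of the $\xi\in X_v$ are followed in the ordering by between one quarter and three quarters of $X_v$. Among these, choose $\xi_v$ to minimize $\iota_v=I(G_v;p_{\xi_v}\mid O_v)$. The average of $\iota_v$ is then at most $2\Delta$. Let $A_v$ be the part of $X_v$ that follows $\xi_v$.

**Step 3: Pasting in every square.** Number the squares of this level in the order in which their variables $\xi_v$ are read. Start with a uniform $\kappa^0$. For the $j$th square $v$, draw $\kappa^j$ uniformly among the assignments that have the same $O_v$ and the same $p_{\xi_v}$ as $\kappa^{j-1}$. Every $\kappa^j$ is again uniform.

Follow $x(\kappa^0)$ through the DD, and switch from $x(\kappa^{j-1})$ to $x(\kappa^j)$ just after the $j$th variable $\xi_v$. The nodes agree at each switch, so the resulting point $x$ is represented by the DD.

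The steps for other squares change no key of a strip that meets $v$. On $X_v$, the point $x$ therefore equals $x(\kappa^j)$ on $A_v$ and $x(\kappa^{j-1})$ elsewhere. By linearity, it is within distance $\eta|X_v|$ of a feasible solution on $X_v$ only if $\kappa^j+\kappa^{j-1}$ is good for $A_v$.

Given $\kappa^{j-1}$, this requires the value of $G_v$ in $\kappa^j$ to lie in a set of density at most $2^{-16\Delta}$. The conditional entropy of that value falls short of its maximum by $\iota_v$ on average. By (2), the probability is at most $(\iota_v+1)/(16\Delta)$, which averages less than $1/4$ over the squares.

Some outcome $x$ therefore differs from every feasible solution in more than $\eta|X_v|$ places in each of at least three quarters of the squares. Its distance from the feasible set is at least

$$\frac34\cdot\frac1{100}\cdot\frac n2\ge\frac n{300}.\qquad ∎$$

## 8 Conclusions

The suggestion in [1] that nonserial relaxations can be better than serial ones is correct, and for packing problems the worst-case advantage can now be stated precisely. When one DD must serve all objectives, it is a factor $\Theta(\log n)$ at equal polynomial width, and $\Theta(1+\log n/t)$ when the serial width is raised to the power $t$. At polylogarithmic width, nearly the same advantage holds for a fixed objective under standard node merger and splitting. For general 0–1 programs, a nonserial DD of polynomial size can be exact while every serial relaxation of polynomial size contains a point at distance $\Omega(n)$ from the feasible set.

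These results are asymptotic, and their constants are too small to predict behavior on instances of practical size. They do show that no improvement in ordering or merger heuristics can make serial DDs a general substitute for nonserial ones.

Two questions remain open. Theorem 3 relies on states that record used elements, and we do not know whether it extends to the stronger states that record excluded sets. We also do not know whether the bound of Theorem 4 holds when the induced width is much smaller than $\log n$.

## References

[1] Nonserial decision diagrams. The source manuscript for the present paper

[2] Andersen HR, Hadžić T, Hooker JN, Tiedemann P (2007) A constraint store based on multivalued decision diagrams. In: Proc. CP

[3] Bergman D, Ciré AA, van Hoeve WJ, Hooker JN (2014) Optimization bounds from binary decision diagrams. INFORMS Journal on Computing 26

[4] Hooker JN (2013) Decision diagrams and dynamic programming. In: Proc. CPAIOR

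[5] Mateescu R, Dechter R, Marinescu R (2008) AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. Journal of Artificial Intelligence Research 33

[6] Beame P, Li J, Roy S, Suciu D (2013) Lower bounds for exact model counting and applications in probabilistic databases. In: Proc. UAI

[7] Berkholz C, Micun M, Razgon I (2026) Restructuring tree decision diagrams. arXiv:2609.21842

[8] Ferrara A, Pan G, Vardi MY (2005) Treewidth in verification: local vs. global. In: Proc. LPAR

[9] Razgon I (2013) On OBDDs for CNFs of bounded treewidth. arXiv:1308.3829

[10] Razgon I (2016) On the read-once property of branching programs and CNFs of bounded treewidth. Algorithmica 75

[11] Jukna S, Seiwert H (2020) Approximation limitations of pure dynamic programming. arXiv:2012.12831

[12] Chalermsook P, Fomin F, Hamm T, Korhonen T, Nederlof J, Orgo L (2023) Polynomial-time approximation of independent set parameterized by treewidth. arXiv:2307.01341

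[13] Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68

[14] Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proc. SODA
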